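# On Dimension and Hyperbolicity in 0-Extension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how the approximability of 0-EXTENSION depends on the geometry of the terminal metric. Our measure is the integrality ratio of the earthmover relaxation. We prove

1. that every $n$-dimensional normed space contains a terminal set with ratio $\Omega(\sqrt n)$. In $\ell_p^n$ with $2\le p\le\infty$, this matches the upper bound that known random partitions give for arbitrary terminal sets;

2. that, in every $n$-dimensional norm, the ratio is $O(\sqrt n)$ when the terminals form a net in a ball of a subspace, as they do in our lower bound, whereas random partitions give only $O(n)$ in general;

3. that the ratio is $O(\delta)$ when the terminal metric is the shortest-path metric on all vertices of an unweighted $\delta$-hyperbolic graph ($\delta\ge1$), whatever its size and degree, and that this is tight, whereas the ratio of the metric relaxation is unbounded already for constant $\delta$; and

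4. that, assuming the Unique Games Conjecture, it is NP-hard to improve on these guarantees by more than a constant factor.

## 1. INTRODUCTION

An instance of 0-EXTENSION, a problem due to Karzanov [14], consists of an edge-weighted graph, a set $T$ of $k$ of its vertices called *terminals*, and a metric $d$ on $T$. Every vertex must be assigned to a terminal, each terminal to itself. An edge costs its weight times the distance between the terminals of its endpoints, and the total cost is to be minimized.

Two linear programs have been used for this problem. The *metric relaxation* optimizes over all extensions of $d$ to the vertex set. Calinescu et al. [5] rounded it with loss $O(\log k)$, and Fakcharoenphol et al. [9] with loss $O(\log k/\log\log k)$. The stronger *earthmover relaxation* [7] assigns to each vertex a distribution on $T$. Karloff, Khot, Mehta, and Rabani [13] showed that its integrality ratio can be $\Omega(\sqrt{\log k})$. Chen and Zhu [8], building on Schwartz and Tur [24], recently raised this to $\Omega(\log^{1-\epsilon}k)$. By a theorem of Manokaran et al. [17], under the Unique Games Conjecture the earthmover ratio of each fixed terminal metric is its approximation threshold.

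The dependence on $k$ is therefore almost settled. However, $k$ says little about a particular terminal metric. Karloff et al. observe that the earthmover relaxation is exact on the Hamming cube and has constant ratio on high-girth expanders, although neither space has good random partitions. They also round it with loss $O(\sqrt{\operatorname{diam}(d)})$, where $\operatorname{diam}(d)$ is the largest distance divided by the smallest nonzero one. The metrics for which the problem can be solved exactly have been classified [14, 11], and good random partitions are known to give good approximations [5, 2]. Beyond these cases, which features of a terminal space make it hard, and which make it easy?

We give tight answers for two such features, dimension and negative curvature. Throughout, a *net* in a normed space is a maximal 1-separated subset of an origin-centered ball in a linear subspace.

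In Section 3 we show that a terminal set that is 1-dense in a large ball of a normed space $E$ has ratio $\Omega(\gamma_1(E))$. Here $\gamma_1(E)$ is the cost of factoring the identity of $E$ through $\ell_1$. Thus the behavior of the Hamming cube can persist at large scales only in norms that are well complemented in $\ell_1$. We also show that every $n$-dimensional normed space, $\ell_1^n$ included, contains a net with ratio $\Omega(\sqrt n)$. The proof differentiates a rounding scheme. Its derivative has rank one wherever it is nonzero, yet must average to approximately the identity. Passing from nets to linear maps goes back to Johnson and Lindenstrauss [12], and our fractional solution uses the smoothing idea of Bourgain [4].

In Section 4 we construct $\delta$-hyperbolic graphs with ratio $\Omega(\delta)$. Hence the square root in the diameter bound of [13] does not survive when diameter is replaced by hyperbolicity. We also show that the metric relaxation has unbounded ratio on graphs of constant hyperbolicity. Section 5 records the resulting hardness of approximation.

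The matching algorithms come last. In Section 6 we round with loss $O(\sqrt n)$ for nets in any norm, using a linear factorization in place of a random partition. (The partition parameter of $\ell_1^n$ is $\Theta(n)$ [6].) In Section 7 we round with loss $O(\delta)$ for hyperbolic graphs, and more generally for roughly geodesic hyperbolic metrics with minimum distance at least 1. For example, a maximal 1-separated subset of a ball in real hyperbolic $n$-space has ratio $O(1)$ for all $n$. In a large Euclidean ball the ratio is $\Theta(\sqrt n)$.

Our results do not improve the bounds in terms of $k$ alone. Nor do they settle *arbitrary* terminal sets in every norm: in $\ell_1^n$ the worst ratio remains between $\Omega(\sqrt n)$ and $O(n)$.

## 2. PRELIMINARIES

For distributions $\mu,\nu$ on $T$, let $\operatorname{emd}(\mu,\nu)$ be the minimum of $\mathrm E\,d(s,t)$ over couplings with $s\sim\mu$ and $t\sim\nu$. Equivalently, it is the maximum of $\mathrm E_\mu f-\mathrm E_\nu f$ over 1-Lipschitz functions $f$. We identify each terminal with its point mass, and put $\operatorname{emd}(\mu,T)=\min_t\operatorname{emd}(\mu,t)$. If $T$ is *1-separated*, meaning that distinct terminals are at distance at least 1, then
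$$\|\mu-\nu\|_1\le 2\operatorname{emd}(\mu,\nu).\tag{1}$$

The earthmover relaxation chooses a distribution $\mu_v$ for each vertex $v$, with $\mu_t=t$ for terminals, so as to minimize $\sum_{\{u,v\}}w(u,v)\operatorname{emd}(\mu_u,\mu_v)$. Let $\operatorname{ratio}(T)$ be the supremum of its integrality ratio over all instances with terminal metric $(T,d)$.

A random map $\varphi$ from a set of distributions to $T$ has *stretch* $K$ if $\mathrm E\,d(\varphi(\mu),\varphi(\nu))\le K\operatorname{emd}(\mu,\nu)$ for all $\mu,\nu$ in the set. It is a *rounding scheme* if it also fixes every terminal.

**LEMMA 1.** *$\operatorname{ratio}(T)\le K$ if and only if every finite set $V\supseteq T$ of distributions has a rounding scheme of stretch $K$.*

PROOF. Applying such a scheme to an optimal fractional solution proves one direction. Conversely, put any weights on the complete graph on $V$. The identity is a feasible fractional solution, so some $\varphi$ fixing $T$ satisfies
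$$\sum_{\mu,\nu}w(\mu,\nu)\,[\,d(\varphi(\mu),\varphi(\nu))-K\operatorname{emd}(\mu,\nu)\,]\le0.$$
The minimax theorem gives the required distribution over maps $\varphi$. □

We will use the correlated sampling of Kleinberg and Tardos in the following form.

**LEMMA 2.** ([15].) *One can choose random terminals $\sigma(w)\in\operatorname{supp}w$, simultaneously for all nonzero $w\in[0,1]^T$, so that $\Pr[\sigma(w)\ne\sigma(w')]\le\|w-w'\|_1/\|w\|_1$.*

PROOF. Draw independent uniform pairs $(t_j,a_j)\in T\times[0,1]$, and let $\sigma(w)$ be the first $t_j$ with $a_j<w(t_j)$. The first pair accepted by at least one of $w,w'$ is rejected by the other with probability $\|w-w'\|_1/\sum_t\max\{w(t),w'(t)\}$. □

The *Gromov product* at a point $o$ is $(s|t)_o=\frac12[d(o,s)+d(o,t)-d(s,t)]$. A metric is *$\delta$-hyperbolic* if, for all $o,s,t,u$,
$$(s|t)_o\ge\min\{(s|u)_o,(u|t)_o\}-\delta.\tag{2}$$
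A graph used as a terminal space is connected and unweighted, and all its vertices are terminals.

We write $|\cdot|$ for a Euclidean norm and $\omega_n$ for the volume of the Euclidean unit ball in $\mathbb R^n$. The letters $c,C$ denote positive absolute constants whose values may change.

## 3. INTEGRALITY RATIO IN NORMED SPACES

The next lemma converts a linear-algebraic certificate into an integrality ratio.

**LEMMA 3.** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$ with $|x|\le\|x\|\le b|x|$. Let $A$ be an $n\times n$ matrix, and let $U$ be a finite multiset of rational vectors with $\|u\|\le1$, such that*
$$\langle Av,\xi\rangle\le\|v\|\cdot\operatorname*{avg}_{u\in U}|\langle u,\xi\rangle|\qquad\text{for all }v,\xi\in\mathbb R^n.\tag{3}$$
*Put $R=1+b\sqrt n$ and $\rho=\max\{2\sqrt n,\ 32(n+1)R\|A\|_{2\to2}\}$. If $T\subset\mathbb R^n$ is finite and every $y$ with $|y|\le2\rho$ is within $\|\cdot\|$-distance 1 of $T$, then $\operatorname{ratio}(T)\ge\operatorname{tr}(A)/13$.*

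The proof uses two standard facts about functions of bounded variation on a ball $\Omega$ [1, Theorem 3.23 and Section 4.4].

- A uniformly bounded sequence with bounded total variation has a subsequence converging in $L_1(\Omega)$ to a function of bounded variation.
- If $\Phi:\Omega\to\mathbb R^n$ has bounded variation and takes finitely many values, then its distributional derivative is $v\,\mathbf n^{\mathsf T}$ times $(n-1)$-dimensional Hausdorff measure on its jump set $J$. Here $\mathbf n$ is the unit normal to $J$, and $v$ is the jump of $\Phi$ across $J$ in that direction.

PROOF. Let $K=\operatorname{ratio}(T)\ge1$.

*Fractional solution.* Let $\pi(y)$ be a terminal nearest to $y$, and let $\zeta$ be uniform in the Euclidean ball of radius $\sqrt n$. For $|x|\le3\rho/2$, let $\mu_x$ be the law of $\pi(x+\zeta)$. We claim that
$$\operatorname{emd}(\mu_x,\mu_y)\le3\|x-y\|.\tag{4}$$
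Let $f$ be 1-Lipschitz on $T$, and extend it to a 1-Lipschitz function on $\mathbb R^n$. Then $f\circ\pi=f+e$, where $|e|\le1$ on the Euclidean ball of radius $2\rho$. The expectations of $f$ at $x+\zeta$ and $y+\zeta$ differ by at most $\|x-y\|$. Those of $e$ differ by at most the $L_1$ distance between the two densities, which is at most
$$\frac{2|x-y|\,\omega_{n-1}}{\omega_n\sqrt n}\le2\|x-y\|.$$
This proves (4).

Every terminal $t$ in the support of $\mu_x$ is within $R$ of $x$, so $\operatorname{emd}(\mu_x,t)\le2R$. Consequently a rounding scheme $\varphi$ of stretch $K$ satisfies
$$\mathrm E\,\|\varphi(\mu_x)-x\|\le2KR+R\le3KR.\tag{5}$$

*Passing to a limit.* Choose an integer $q$ with $qU\subset\mathbb Z^n$. For small $\epsilon>0$, let $[x]$ be $x$ rounded down coordinatewise to the grid $(\epsilon/q)\mathbb Z^n$. Apply Lemma 1 to $T$ together with the distributions $\mu_x$ at grid points. On $\Omega=\{|x|<5\rho/4\}$, put $\Phi_\epsilon(x)=\varphi(\mu_{[x]})$.

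Let $\psi(x)=\max\{0,1-|x|/\rho\}$ and $I=\int\psi$, so that $\int|\nabla\psi|=(n+1)I/\rho$. Since $[x+\epsilon u]=[x]+\epsilon u$ for $u\in U$, (4) and (5) give, for small $\epsilon$,
$$\mathrm E\,\operatorname*{avg}_{u\in U}\int\psi(x)\frac{\|\Phi_\epsilon(x+\epsilon u)-\Phi_\epsilon(x)\|}{\epsilon}\,dx\le3KI,$$
$$\mathrm E\int|\nabla\psi(x)|\,\|\Phi_\epsilon(x)-x\|\,dx\le\frac{4KR(n+1)I}{\rho}.$$
The expected total variation of $\Phi_\epsilon$ on $\Omega$ is also bounded independently of $\epsilon$. Indeed, the grid facets have total area $O(1/\epsilon)$, and by (4) the expected jump across each is $O(\epsilon)$.

By Markov's inequality, for each $\epsilon$ some outcome exceeds none of these three bounds by more than a factor of 4. Fix such outcomes, and pass to a subsequence $\epsilon\to0$ along which they converge in $L_1(\Omega)$ to some $\Phi:\Omega\to T$ of bounded variation.

The difference quotients in direction $u$ converge as distributions to the derivative of $\Phi$ in that direction, namely $v\langle u,\mathbf n\rangle$ on $J$. Weighted total variation is a supremum over smooth test functions, hence lower semicontinuous. Therefore
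$$\int_J\psi\,\|v\|\operatorname*{avg}_{u\in U}|\langle u,\mathbf n\rangle|\le12KI,\qquad
\int|\nabla\psi|\,\|\Phi(x)-x\|\le\frac{16KR(n+1)I}{\rho}.\tag{6}$$

*Taking the trace.* The divergence of $A\Phi$ is the measure $\langle Av,\mathbf n\rangle$ on $J$. By (3) and (6), the integral of $\psi$ against it is at most $12KI$. On the other hand, integration by parts shows that this integral equals
$$-\int\langle\nabla\psi,A\Phi\rangle=\operatorname{tr}(A)\,I-\int\langle\nabla\psi,A(\Phi(x)-x)\rangle\ \ge\ \operatorname{tr}(A)\,I-\frac{KI}{2}.$$
The last step uses (6) and the choice of $\rho$. Hence $\operatorname{tr}(A)\le13K$. □

**THEOREM 4.** *A maximal 1-separated subset of a ball of radius at least $Cn$ in $\ell_2^n$ has ratio $\Omega(\sqrt n)$. In particular, there are Euclidean terminal metrics of arbitrarily large diameter with ratio $\Omega(\sqrt{\operatorname{diam}(d)})$.*

PROOF. A uniform unit vector $u$ satisfies $\mathrm E|\langle u,\xi\rangle|\ge c|\xi|/\sqrt n$. After halving $c$, the same holds for a finite rational approximation $U$. Apply Lemma 3 with $b=1$ and $A=(c/\sqrt n)\,\mathrm{Id}$. Then $\rho=O(n)$ and $\operatorname{tr}(A)=c\sqrt n$. A ball of radius $Cn$ gives $\operatorname{diam}(d)=O(n)$. □

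(That the diameter bound of [13] is tight for general metrics can already be read off the instance in the appendix of [13], by choosing a code whose dual also has large distance. The new point is that the metric can be Euclidean.)

For a normed space $E=(\mathbb R^n,\|\cdot\|)$, define
$$\gamma_1(E)=\inf\Big\{\max_{\|u\|\le1}\sum_i\|v_i\|\,|\langle u,\xi_i\rangle|\ :\ \sum_iv_i\xi_i^{\mathsf T}=\mathrm{Id}\Big\},$$
where the sums are finite. This is the infimum of $\|P\|\|Q\|$ over factorizations $\mathrm{Id}=PQ$ through finite-dimensional $\ell_1$ spaces.

**THEOREM 5.** *Every finite-dimensional normed space $E$ has a ball $B$ such that any finite $T\subset E$ within distance 1 of every point of $B$ has ratio $\Omega(\gamma_1(E))$.*

PROOF. Scale the Euclidean norm so that $|\cdot|\le\|\cdot\|$. Decompositions of the identity can be averaged. So the minimax theorem gives a distribution on the unit ball of $E$ under which every decomposition has $\sum_i\|v_i\|\,\mathrm E|\langle u,\xi_i\rangle|\ge\gamma_1(E)$.

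Mix this distribution equally with the uniform one, and approximate the mixture by a finite rational multiset $U$. We can arrange that $N(\xi)=\operatorname{avg}_{u\in U}|\langle u,\xi\rangle|$ is a norm, and that every decomposition has $\sum_i\|v_i\|N(\xi_i)\ge\gamma_1(E)/4$.

The infimum of $\sum_i\|v_i\|N(\xi_i)$ over representations $Z=\sum_iv_i\xi_i^{\mathsf T}$ is a norm on matrices $Z$. Let $Z\mapsto\operatorname{tr}(AZ)$ be a functional of norm 1 that norms the identity. Then (3) holds and $\operatorname{tr}(A)\ge\gamma_1(E)/4$. Apply Lemma 3. □

Theorem 5 says nothing about $\ell_1^n$ itself. To treat all norms we pass to a subspace. Milman's theorem (see [23, Chapter 7]) states that every symmetric convex body $B\subset\mathbb R^N$ has a centered ellipsoid $D$ such that each of $B$ and $D$ is covered by $e^{CN}$ translates of the other. We need the following known consequence.

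**LEMMA 6.** *Every normed space of dimension $N\ge2$ has a subspace $E$ of dimension $n\ge N/2$, and a Euclidean norm $|\cdot|\le\|\cdot\|$ on $E$, for which the unit ball $B_E$ of $E$ has volume at least $(c/\sqrt n)^n$.*

PROOF. Let $B$ be the unit ball, and use the Euclidean norm of Milman's ellipsoid $D$. Let $\Pi$ be a random orthogonal projection of rank $m=\lfloor N/2\rfloor$, and let $E=\ker\Pi$. A fixed $y\ne0$ has $|\Pi y|<\epsilon|y|$ with probability at most $(C\epsilon)^m$. For a small constant $\epsilon$ we may therefore assume that $|\Pi y|\ge\epsilon|y|$ for all centers $y$ of the translates of $D$ covering $B$.

If $x\in B\cap E$ and $|x-y|\le1$ for such a center, then $\epsilon|y|\le|\Pi(y-x)|\le1$. Thus $|x|\le1+1/\epsilon$.

Also, $D\cap E$ is covered by $e^{CN}$ sections of translates of $B$. By Brunn's theorem, none of them has larger volume than $B\cap E$. So $\operatorname{vol}(B\cap E)\ge e^{-CN}\omega_n$. Dividing the Euclidean norm by $1+1/\epsilon$ finishes the proof. □

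**THEOREM 7.** *Every $N$-dimensional normed space contains a net with ratio $\Omega(\sqrt N)$.*

PROOF. We may assume $N\ge2$. Take $E$ from Lemma 6. Let $u$ be uniform in $B_E$, and let $\Sigma=\mathrm E\,uu^{\mathsf T}$. By Markov's inequality, at least half of $B_E$ lies in the ellipsoid $\{x:\langle\Sigma^{-1}x,x\rangle\le2n\}$. Hence
$$\operatorname{vol}(B_E)\le2(2n)^{n/2}\omega_n\det\Sigma^{1/2}\le C^n\det\Sigma^{1/2}.$$
It follows that $\operatorname{tr}\Sigma^{1/2}\ge n(\det\Sigma^{1/2})^{1/n}\ge c\sqrt n$.

On a convex body, the $L_1$ and $L_2$ norms of a linear functional agree up to an absolute constant (Borell's lemma; see [18, Appendix III]). Thus $\mathrm E|\langle u,\xi\rangle|\ge c|\Sigma^{1/2}\xi|$ for all $\xi$. After halving $c$, the same holds for a finite rational multiset $U\subset B_E$.

Put $A=c\Sigma^{1/2}$. Since $\langle Av,\xi\rangle\le|v||A\xi|\le\|v\||A\xi|$, condition (3) holds. Lemma 3 now applies to a net in any sufficiently large ball of $E$. □

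## 4. INTEGRALITY RATIOS FOR HYPERBOLIC GRAPHS

We use the combinatorial horoballs of Groves and Manning [10]. For a finite connected graph $X$, choose an integer $h\ge0$ with $2^h$ at least the diameter of $X$. The graph $Y(X)$ has vertices $(x,i)$ for $x\in X$ and $0\le i\le h$. It joins $(x,i)$ to $(x,i+1)$, and it joins $(x,i)$ to $(x',i)$ when $0<d_X(x,x')\le2^i$. We identify $X$ with level 0.

The horoball with infinitely many levels is $\delta_0$-hyperbolic for an absolute constant $\delta_0$ [10, Theorem 3.8]. It retracts onto $Y(X)$, because level $h$ is a clique, so $Y(X)$ is $\delta_0$-hyperbolic too. A path of length $r$ starting at level 0 stays within the levels $0,\dots,r$. Hence, for $x,x'\in X$,
$$d_{Y(X)}(x,x')\le r\quad\Longrightarrow\quad d_X(x,x')\le r2^r.\tag{7}$$

In this section $X$ is a 3-regular expander on $m$ vertices. Every set $S$ of at most $m/2$ vertices has at least $c_0|S|$ outgoing edges, where $c_0>0$ is an absolute constant. So a partition with no part larger than $m/2$ cuts at least $c_0m/2$ edges.

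**THEOREM 8.** *For every integer $R\ge4$ there is an $O(R)$-hyperbolic graph with ratio $\Omega(R)$.*

The fractional solution spreads each vertex uniformly over a fiber, as in [13]. Graph covers were used for integrality ratios in [24], and random partitions of forests in [8].

PROOF. By (7), we can take $m$ so large that every ball of radius $R^2$ in $Y=Y(X)$ contains fewer than $m/4$ vertices of $X$. Let $\tilde Y$ be a finite covering graph of $Y$ with girth greater than $3mR/2$. One exists because free groups are residually finite.

*Terminals.* Start with $\tilde Y$. For each $y\in Y$, add a *hub* $h_y$, and join it to each lift of $y$ by a new path of length $R$, called a *spoke*. Let $T$ be the resulting graph. Let $\pi:T\to Y$ send $h_y$, its spokes, and the lifts of $y$ to $y$. Lifting a shortest path of $Y$ shows that
$$d_Y(\pi s,\pi t)\le d(s,t)\le d_Y(\pi s,\pi t)+3R.$$
So $T$ is $O(R)$-hyperbolic.

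*Fractional solution.* For $x\in X$, let $\mu_x$ be uniform on the lifts of $x$. Then $\operatorname{emd}(\mu_x,h_x)\le R$. The fibers over adjacent vertices are perfectly matched, so $\operatorname{emd}(\mu_x,\mu_{x'})\le1$ for every edge $\{x,x'\}$ of $X$.

*Integral solutions.* Let $K=\operatorname{ratio}(T)$. Lemma 1 and Markov's inequality give a map $\varphi:X\to T$ such that $d(\varphi(x),\varphi(x'))$ averages at most $3K$ over edges, and $d(\varphi(x),h_x)$ averages at most $3KR$ over vertices. For each edge $e$ of $X$, fix a shortest path $P_e$ between the images of its endpoints. We *break* edges of $X$ in two rounds.

First choose $j\in\{1,\dots,R\}$ uniformly, and delete the $j$th edge of every spoke. Break $e$ if $P_e$ contains a deleted edge or has length at least $R$. This happens with probability at most $|P_e|/R$. Let $F$ be the union of the paths of the unbroken edges. Every cycle that survives the deletion lies in $\tilde Y$, and $F$ has at most $3mR/2$ edges. Hence $F$ is a forest.

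Next root each tree of $F$, choose $j'\in\{1,\dots,R\}$ uniformly, and delete the edges whose deeper endpoint has depth congruent to $j'$ modulo $R$. The remaining pieces have diameter at most $2R$. Break a surviving edge $e$ if $P_e$ loses an edge. Again this has probability at most $|P_e|/R$.

Some outcome breaks at most $2\cdot(3m/2)\cdot3K/R=9Km/R$ edges. Consider the components of $X$ under the unbroken edges. If none has more than $m/2$ vertices, then $9Km/R\ge c_0m/2$, and $K\ge c_0R/18$.

Otherwise, $\varphi$ maps more than $m/2$ vertices to within $2R$ of a single terminal $t$. At least $m/4$ of these vertices $x$ have $d_Y(x,\pi t)>R^2$. Each of them has $d(\varphi(x),h_x)\ge R^2-2R\ge R^2/2$. Thus $3KR\ge R^2/8$, and $K\ge R/24$. □

The metric relaxation does much worse. The following proof places an expander argument of the kind used in [5, 21] inside a horoball.

**THEOREM 9.** *The metric relaxation has unbounded integrality ratio on $\delta_0$-hyperbolic terminal graphs.*

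PROOF. Fix an integer $L\ge1$. Let $X^L$ join the vertices at distance at most $L$ in $X$, and let $T=Y(X^L)$. By (7), we can take $m$ so large that each ball of radius $L$ in $T$ contains fewer than $m/4$ vertices of level 0.

The nonterminals form a copy of $X$ whose edges have weight $L$. Each nonterminal $x$ is also joined to the terminal $(x,0)$ by an edge of weight 1. Give these two kinds of edges lengths $1/L$ and 1, respectively. No terminal distance is shortened, since $d((x,0),(x',0))\le\lceil d_X(x,x')/L\rceil$. So the metric relaxation has value at most $5m/2$.

If an assignment gives no terminal more than $m/2$ nonterminals, it costs at least $c_0mL/2$. Otherwise at least $m/4$ nonterminals $x$ are assigned at distance more than $L$ from $(x,0)$, which costs at least $mL/4$. The ratio is therefore $\Omega(L)$. □

## 5. HARDNESS OF 0-EXTENSION

We use the following theorem, whose reduction leaves the terminal metric unchanged.

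**THEOREM 10.** (Manokaran et al. [17].) *Assume the Unique Games Conjecture. For every fixed finite metric $T$ and every $1\le\alpha<\operatorname{ratio}(T)$, it is NP-hard to approximate 0-EXTENSION with terminal metric $T$ within a factor of $\alpha$.*

A proof of the conjecture has recently been announced [22]; we keep it as a hypothesis. Theorems 4, 7, 8 and 10 give the following.

**THEOREM 11.** *Assume the Unique Games Conjecture, and let $n$, $D$ and $\delta$ be sufficiently large constants. It is NP-hard to approximate 0-EXTENSION*

- *within $c\sqrt n$, for some net in any given $n$-dimensional normed space;*
- *within $c\sqrt D$, for some Euclidean terminal metric with $\operatorname{diam}(d)\le D$; and*
- *within $c\delta$, for some $\delta$-hyperbolic terminal graph.*

## 6. AN $O(\sqrt n)$-APPROXIMATION ALGORITHM FOR NETS

The algorithm of Karloff et al. [13] sends every distribution far from $T$ to one fixed terminal, and rounds the others by correlated sampling. We first observe that any map with small stretch and bounded error can replace the fixed terminal. The truncation below is in the spirit of Archer et al. [2].

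**LEMMA 12.** *Let $T$ be 1-separated and let $R\ge1$. Let $\eta$ be a random map of stretch $K$ from distributions to $T$, which need not fix terminals. Suppose that every outcome satisfies $\operatorname{emd}(\mu,\eta(\mu))\le\Delta$ whenever $\operatorname{emd}(\mu,T)\le2R$. Then there is a rounding scheme of stretch $K+O(R+\Delta/R)$.*

PROOF. For $\operatorname{emd}(\mu,T)\le2R$, put
$$w_\mu(t)=\mu(t)\max\Big\{0,\ 1-\frac{\operatorname{emd}(\mu,t)}{8R}\Big\},\qquad\chi(\mu)=\sigma(w_\mu).$$
Since $\sum_t\mu(t)\operatorname{emd}(\mu,t)\le2\operatorname{emd}(\mu,T)\le4R$, we have $\|w_\mu\|_1\ge\frac12$. The map $\chi$ fixes terminals, and $\operatorname{emd}(\mu,\chi(\mu))\le8R$.

Write $e=\operatorname{emd}(\mu,\nu)$. If $\chi$ is defined at both $\mu$ and $\nu$, then $\|w_\mu-w_\nu\|_1\le3e$ by (1). By Lemma 2, $\chi(\mu)\ne\chi(\nu)$ with probability at most $6e$. Their distance is always at most $16R+e$, so its expectation is at most $97Re$.

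Now choose $\tau\in[R,2R]$ uniformly and independently. Put $\varphi(\mu)=\chi(\mu)$ if $\operatorname{emd}(\mu,T)<\tau$, and $\varphi(\mu)=\eta(\mu)$ otherwise. Suppose that $\operatorname{emd}(\mu,T)\le\operatorname{emd}(\nu,T)$. The threshold separates $\mu$ from $\nu$ with probability at most $e/R$, and in that case
$$d(\varphi(\mu),\varphi(\nu))\le8R+\Delta+d(\eta(\mu),\eta(\nu)).$$
The stretch is thus at most $K+97R+8+\Delta/R$. □

The map $\eta$ will come from a factorization through $\ell_1$ with few coordinates. The bound $O(\sqrt n)$ on its norm is the classical one of Kadec and Snobar.

**LEMMA 13.** *Every $n$-dimensional normed space has unit vectors $u_1,\dots,u_M$ and linear functionals $f_1,\dots,f_M$, with $M\le4n$, such that $x=\sum_if_i(x)u_i$ and $\sum_i|f_i(x)|\le3\sqrt n\,\|x\|$ for all $x$.*

PROOF. Use the Euclidean norm of the smallest ellipsoid containing the unit ball, so that $|x|\le\|x\|$. John's theorem writes the identity as a positive combination of matrices $u_iu_i^{\mathsf T}$ with $|u_i|=\|u_i\|=1$. By Batson et al. [3, Theorem 3.1], we can keep at most $4n$ of them, with new weights $a_i>0$, so that $S=\sum_ia_iu_iu_i^{\mathsf T}$ satisfies $\mathrm{Id}\preceq S\preceq9\,\mathrm{Id}$.

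Put $f_i(x)=a_i\langle u_i,S^{-1}x\rangle$. Then $\sum_if_i(x)u_i=x$. Since $\sum_ia_i=\operatorname{tr}S\le9n$, the Cauchy–Schwarz inequality gives
$$\sum_i|f_i(x)|\le\sqrt{9n}\,\langle S^{-1}x,x\rangle^{1/2}\le3\sqrt n\,\|x\|.\qquad\square$$

We can now describe the algorithm. Let $T$ be a maximal 1-separated subset of a ball $B$ in an $n$-dimensional normed space. Choose independent uniform shifts $\theta_1,\dots,\theta_M\in[0,1)$. Given $\mu$, compute its mean $\bar\mu\in B$ and the point
$$z(\mu)=\sum_i\lfloor f_i(\bar\mu)+\theta_i\rfloor\,u_i.$$
Retract $z(\mu)$ radially into $B$, and let $\eta(\mu)$ be a nearest terminal, with ties broken in a fixed order. Finally, apply Lemma 12 with $R=\sqrt n$. The data of Lemma 13 depend only on the normed space. Given them and an oracle for the norm, the rounding takes expected polynomial time.

**THEOREM 14.** *Every net in an $n$-dimensional normed space has ratio $O(\sqrt n)$.*

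PROOF. Work in the subspace that defines the net. The map $\mu\mapsto\bar\mu$ is 1-Lipschitz. The nonnegative integer
$$Z=\sum_i\big|\lfloor f_i(\bar\mu)+\theta_i\rfloor-\lfloor f_i(\bar\nu)+\theta_i\rfloor\big|$$
has expectation $\sum_i|f_i(\bar\mu-\bar\nu)|\le3\sqrt n\operatorname{emd}(\mu,\nu)$, and $\|z(\mu)-z(\nu)\|\le Z$.

Radial retraction is 2-Lipschitz in any norm, and passing to a nearest terminal moves a point of $B$ by at most 1. So $d(\eta(\mu),\eta(\nu))$ is zero if $Z=0$, and at most $2Z+2\le4Z$ otherwise. Hence $\eta$ has stretch $12\sqrt n$.

Also $\|z(\mu)-\bar\mu\|\le4n$, so $\|\eta(\mu)-\bar\mu\|\le8n+1$. Since $\mathrm E_{s\sim\mu}\|s-\bar\mu\|\le2\operatorname{emd}(\mu,T)$, Lemma 12 applies with $\Delta=4R+8n+1$. With $R=\sqrt n$ the stretch is $O(\sqrt n)$. □

For arbitrary terminal sets we fall back on random partitions. For $2\le p\le\infty$ and $r>0$, every finite subset of $\ell_p^n$ has a random partition into parts of diameter at most $r$ that separates $x$ from $y$ with probability at most $C\sqrt n\,\|x-y\|/r$. This is due to Charikar et al. [6] for $p=2$ and to Naor [19, 20] for $p>2$. In an arbitrary norm the same holds with $n$ in place of $\sqrt n$ [20]. The deduction below is standard (compare [5, 16]), and we include it for completeness.

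**THEOREM 15.** *For $2\le p\le\infty$, the supremum of $\operatorname{ratio}(T)$ over all finite $T\subset\ell_p^n$ is $\Theta(\sqrt n)$.*

PROOF. The lower bound is Theorem 7. For the upper bound, replace each distribution by its mean. For each integer $i$, independently partition the means as above with $r=2^i$, and give each part a terminal nearest to that part.

Write $r_x$ for the distance from $x$ to $T$. Points of $T$ stay fixed. Choose $\theta\in[0,1)$ uniformly, and send every other $x$ to the terminal of its part at level $\lfloor\log_2r_x+\theta\rfloor$. This moves $x$ by at most $3r_x$.

Let $r_x\ge r_y$. The images of $x$ and $y$ are within $6r_x+\|x-y\|$ of each other, which suffices if $\|x-y\|\ge r_x/2$. Otherwise $x$ and $y$ receive different levels with probability $O(\|x-y\|/r_x)$. They fall in different parts of a common level with probability $O(\sqrt n\,\|x-y\|/r_x)$. So the stretch is $O(\sqrt n)$. □

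## 7. AN $O(\delta)$-APPROXIMATION ALGORITHM FOR HYPERBOLIC METRICS

Call $T$ *$\delta$-geodesic* if, for all $s,t\in T$ and $0\le h\le d(s,t)$, some terminal $u$ satisfies
$$d(s,u)\le h+\delta\quad\text{and}\quad d(u,t)\le d(s,t)-h+\delta.$$
Unweighted graphs are 1-geodesic. So are maximal 1-separated subsets of balls in real hyperbolic space, whose hyperbolicity constant does not depend on the dimension.

Let $\delta\ge1$, and let $T$ be 1-separated, $\delta$-geodesic and $\delta$-hyperbolic. Fix a root $o\in T$ and take all Gromov products at $o$. For each terminal $t$ and integer $0\le h\le d(o,t)$, fix a terminal $t[h]$ as in the definition above, applied to $o$ and $t$. We take $t[h]=t$ when $h=\lfloor d(o,t)\rfloor$, which is allowed because $\delta\ge1$. The triangle inequality gives $d(o,t[h])\ge h-\delta$, and hence
$$(t[h]\,|\,t)\ge h-\delta.\tag{8}$$

The algorithm finds a height up to which most of the mass of $\mu$ travels together from the root. It then samples a terminal from that majority, and outputs the point at this height on the way to the sample. Resampling can move the sample a long way, but it moves the output by only $O(\delta)$.

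For a distribution $\mu$ and an integer $h\ge0$, put
$$p^h_\mu(t)=\mu\{s:(s|t)\ge h\},\qquad F_\mu(h)=\sum_t\mu(t)\,p^h_\mu(t).$$
The function $F_\mu$ is nonincreasing, with $F_\mu(0)=1$. Choose one $\theta\in[0.9,1]$ uniformly, independently of $\sigma$. For each $\mu$, do the following.

1. Let $H=H(\mu)$ be the largest integer with $F_\mu(H)\ge\theta$.
2. Put $w_\mu(t)=\mu(t)\max\{0,\ 3p^H_\mu(t)-2\}$, and let $t_\mu=\sigma(w_\mu)$.
3. Output $\varphi(\mu)=t_\mu[H]$.

The second step is well defined because $\|w_\mu\|_1\ge3\theta-2\ge0.7$. The third is well defined because some $s$ has $H\le(s|t_\mu)\le d(o,t_\mu)$. If $\mu$ is a terminal $t$, then $H=\lfloor d(o,t)\rfloor$ and the output is $t$. The expected running time is polynomial.

**THEOREM 16.** *If $\delta\ge1$ and $T$ is 1-separated, $\delta$-geodesic and $\delta$-hyperbolic, then $\varphi$ has stretch $O(\delta)$. In particular, $\operatorname{ratio}(T)=O(\delta)$.*

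PROOF. Put $e=\operatorname{emd}(\mu,\nu)$. By subdividing the segment from $\mu$ to $\nu$ and using the triangle inequality, we may assume that $e\le\frac13$. By (1), for all $h$ and $t$,
$$|p^h_\mu(t)-p^h_\nu(t)|\le e.\tag{9}$$

*The heights are close.* Let $(s,s')$ and $(t,t')$ be independent samples from an optimal coupling of $\mu$ and $\nu$. The Gromov product is 1-Lipschitz in each argument, and $T$ is 1-separated. Therefore
$$\big|\lfloor(s|t)\rfloor-\lfloor(s'|t')\rfloor\big|\le2\,[d(s,s')+d(t,t')].$$
Taking expectations gives $\sum_h|F_\mu(h)-F_\nu(h)|\le4e$. Now $|H(\mu)-H(\nu)|$ counts the integers $h$ for which $\theta$ lies between $F_\mu(h)$ and $F_\nu(h)$. Hence
$$\mathrm E\,|H(\mu)-H(\nu)|\le40e.\tag{10}$$

*The outputs rarely differ.* By (10), the heights differ with probability at most $40e$. If they agree, then (1) and (9) give $\|w_\mu-w_\nu\|_1\le5e$, and by Lemma 2 the samples differ with probability at most $5e/0.7$. Thus
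$$\Pr[\varphi(\mu)\ne\varphi(\nu)]\le48e.\tag{11}$$

*The outputs are close.* Let $h=\min\{H(\mu),H(\nu)\}$. Since $t_\mu$ and $t_\nu$ have positive weight, $p^h_\mu(t_\mu)>\frac23$ and $p^h_\nu(t_\nu)>\frac23$. By (9), $p^h_\mu(t_\nu)>\frac13$. So some terminal $u$ has both $(u|t_\mu)\ge h$ and $(u|t_\nu)\ge h$. By (2), $(t_\mu|t_\nu)\ge h-\delta$.

Apply (2) twice along the chain $\varphi(\mu),t_\mu,t_\nu,\varphi(\nu)$, using (8) at its ends. This gives $(\varphi(\mu)|\varphi(\nu))\ge h-3\delta$. Consequently
$$d(\varphi(\mu),\varphi(\nu))\le(H(\mu)+\delta)+(H(\nu)+\delta)-2(h-3\delta)=|H(\mu)-H(\nu)|+8\delta.$$
Together with (10) and (11), this yields
$$\mathrm E\,d(\varphi(\mu),\varphi(\nu))\le(40+384\delta)\operatorname{emd}(\mu,\nu).\qquad\square$$
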